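\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\begin{document}

\title{The Number of EFX Allocations for $n$ Agents and at Most $2n$ Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Number of EFX Allocations of at Most $2n$ Chores}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
We show that every additive chore instance with $n\geq2$ agents and
$1\leq m\leq2n$ indivisible chores has at least $n!/|m-n|!$ EFX allocations,
and never just one. This strengthens the existence theorem of Kobayashi, Mahara,
and Sakamoto. We then compare the bound with the least number $f(n,m)$ of EFX
allocations that such an instance can have. The two are equal exactly when
$m\leq n+1$, and for $n\leq m\leq2n$ they are asymptotically equal exactly when
$m-n=o(\sqrt n)$. At the other end of the range, $f(n,2n-s)=\Theta(n^s)$ for
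every fixed $s\geq1$, which matches the bound up to a constant factor. Uniformly
for $n\leq m<2n$, the logarithm of the bound determines $\log f(n,m)$ within a
factor $2+o(1)$. For $n\geq3$ we also find the exact value
$f(n,n+2)=(n-2)!\,(\lceil n^2/2\rceil-1)$. For exactly $2n$ chores we prove
$2\leq f(n,2n)\leq30n$ and leave the order of growth open.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An allocation of indivisible chores is envy-free up to any item (EFX) if each
agent, after discarding any one of its own chores, finds its bundle no costlier
than any other bundle. The notion was first studied for goods
\cite{Caragiannis}. Throughout this paper the items are chores, and costs are
additive and nonnegative.

With $n$ agents and $m\leq2n$ chores there is always an EFX allocation, by a
theorem of Kobayashi, Mahara, and Sakamoto \cite{KMS}. With more chores there
may be none, for every $n\geq4$ \cite{HeTao}. For three agents, Zhang
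\cite{Zhang} proved existence for seven and eight chores by refuting formulas
that have one clause for each allocation. An appendix of that paper lists four
seven-chore instances with $64$, $21$, $8$ and $6$ EFX allocations.

We ask how small this count can be in the range $m\leq2n$, where it is known to
be positive. Equivalently, how many clauses must be deleted from the statement
``no allocation is EFX'' before it becomes satisfiable? A natural first guess is
$n!$. This is the number of ways to permute $n$ nonempty bundles among identical
agents, it is the answer for $n-1\leq m\leq n+1$, and it is the smallest count
in Zhang's list. It turns out that the minimum falls from $n!$ to a linear
function of $n$ as $m$ grows from $n+1$ to $2n-1$.

\subsection{Results}
\label{subsec:results}

For $n\geq2$ and $m\geq1$, let $f(n,m)$ be the least number of EFX allocations
of an instance with $n$ agents, $m$ chores and nonnegative additive costs.
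Agents and chores are labeled. For $m\leq2n$ put
\[
  B(n,m)=\frac{n!}{|m-n|!}.
\]

\begin{theorem}
\label{thm:lower}
Let $n\geq2$ and $1\leq m\leq2n$. Then $f(n,m)\geq B(n,m)$, with equality if and
only if $m\leq n+1$. In particular, $f(n,m)\geq2$.
\end{theorem}

For $m=2n-s\geq n$ the bound is $n(n-1)\cdots(n-s+1)$. Our main construction
shows that this is the right order for every fixed $s\geq1$.

\begin{theorem}
\label{thm:top}
Let $n\geq3$ and $1\leq s\leq n$. Then
\[
  f(n,2n-s)\leq(18s)^s\,B(n,2n-s)
  \qquad\text{and}\qquad
  f(n,2n)\leq30n-84.
\]
Consequently, as $n\to\infty$, we have $f(n,2n-s)=\Theta(n^s)$ for every fixed
$s\geq1$, and $B(n,m)\leq f(n,m)\leq B(n,m)^{2+o(1)}$ uniformly for
$n\leq m<2n$.
\end{theorem}

For fewer chores we can be more precise.

\begin{theorem}
\label{thm:bottom}
Let $n\geq2$ and $0\leq k<n$. Then
\[
  f(n,n+k)\leq\exp\Bigl(\frac{2k(k-1)}{n-k}\Bigr)B(n,n+k).
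\]
If $n\to\infty$ and $0\leq k=k(n)\leq n$, then $f(n,n+k)/B(n,n+k)\to1$ if and
only if $k=o(\sqrt n)$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:bottom} give
$\log f(n,\lfloor\alpha n\rfloor)=(2-\alpha)n\log n+O(n)$ for every fixed
$\alpha\in[1,2)$. We also settle the first case in which the bound is not
attained.

\begin{theorem}
\label{thm:exact}
For every $n\geq3$, we have $f(n,n+2)=(n-2)!\,(\lceil n^2/2\rceil-1)$.
\end{theorem}

Thus $f(3,5)=4$. Appendix~\ref{app:three} extends the extremal instance to a
three-agent instance with exactly four EFX allocations for every $m\geq5$. None
of the proofs uses a computer.

\subsection{Approach}
\label{subsec:approach}

An agent with a single chore always satisfies the EFX condition, so one-chore
bundles can be permuted freely. When $m=2n-s\geq n$, a picking procedure of
Garg, Murhekar, and Qin \cite{GMQ} can be run so that any $s$ prescribed agents
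receive one chore each. Double counting then gives the bound $B(n,m)$. To go
beyond it, we show that the outcome of the procedure can be the only solution,
up to permuting one-chore bundles, only if $s\geq1$ and the pairs of cheapest
chores of the other agents are pairwise disjoint. Otherwise we find a second
solution by passing chores along a shortest cycle of an auxiliary digraph. This
one lemma gives the strict inequality in Theorem~\ref{thm:lower}, the necessity
of $k=o(\sqrt n)$ in Theorem~\ref{thm:bottom}, and the lower bound in
Theorem~\ref{thm:exact}.

The upper bound in Theorem~\ref{thm:bottom} comes from random rankings with
nearly equal costs. For $m=2n-1$, however, such an instance has $n^{(2-o(1))n}$
EFX allocations on average, and Theorem~\ref{thm:top} needs a different idea. We
give all but $s+2$ agents a private pair of cheapest chores and a common
third-cheapest chore $y$. If $\{y\}$ is a bundle, each of these agents must
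receive either its private pair or a single chore. The remaining $s+2$ agents
serve to force this. Their costs allow only one of them to have more than one
chore, and the resulting one-chore bundles are so numerous that $\{y\}$ must be
among them.

\subsection{Related Work}
\label{subsec:related}

\paragraph{EFX for additive chores.}
The proof of the $m\leq2n$ theorem in \cite{KMS} is based on matchings. Garg,
Murhekar, and Qin \cite{GMQ} gave a second proof, by two rounds of picking
followed by chore swaps; see also \cite{GargMurhekar}. Our
Lemmas~\ref{lem:insertion} and~\ref{lem:first} recast their argument in a form
suited to counting, and we claim no novelty for them. Beyond $2n$ chores, He and
Tao \cite{HeTao} proved $f(4,13)=0$, and Qin, Fang, Li, Liu, and Chen
\cite[Theorem~D.1]{QinEtAl} proved $f(4,10)=0$. The counterexamples of He and
Tao rest on the fact that a cheap bundle of small chores prevents an agent from
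holding a large chore together with anything else. We use the same fact in
Section~\ref{sec:top}.

\paragraph{Goods, and counting allocations.}
The closest earlier work concerns goods. Suksompong \cite{Suksompong} introduced
the problem of the least number of EFX allocations and showed that the answer
for two agents is $2$. Neoh and Teh \cite{NeohTeh} proved that for $n$ agents it
is $n!/(n-m)!$ when $m\leq n$, that it is $n$ when $m=n+1$, and that it lies
between $n$ and $n^2$ when $m=n+2$. For larger $m$ they give the upper bound
$n!$. The easy case $m\leq n$ is the same for chores, and our
Lemma~\ref{lem:zero} is the analogue of a formula in the proof of their
Theorem~3.3. From $m=n+1$ on, the two problems differ: a linear minimum is
reached with $n+1$ goods, but only with $2n-1$ chores. We are not aware of
earlier work on the minimum for chores, apart from the existence results and the
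examples mentioned above.

\paragraph{Organization.}
Section~\ref{sec:preliminaries} collects three elementary lemmas.
Sections~\ref{sec:lower} and~\ref{sec:top} prove Theorems~\ref{thm:lower}
and~\ref{thm:top}, and Section~\ref{sec:bottom} proves Theorems~\ref{thm:bottom}
and~\ref{thm:exact}. Section~\ref{sec:discussion} describes the remaining gaps.
Appendix~\ref{app:three} treats three agents.

\section{Preliminaries}
\label{sec:preliminaries}

An instance consists of a set $N$ of $n\geq2$ agents, a set $M$ of $m$ chores,
and a nonnegative $n\times m$ cost matrix $C=(c_{ig})$. For $Q\subseteq M$ let
\[
  c_i(Q)=\sum_{g\in Q}c_{ig}
  \qquad\text{and}\qquad
  \tau_i(Q)=c_i(Q)-\min_{g\in Q}c_{ig},
\]
with $\tau_i(\varnothing)=0$. An allocation $X=(X_i)_{i\in N}$ divides all of
$M$ into disjoint, possibly empty bundles. A chore $g$ is \emph{alone} in $X$ if
$\{g\}$ is one of the bundles.

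\begin{definition}[EFX for chores]
\label{def:efx}
An allocation $X$ is \emph{EFX} if $\tau_i(X_i)\leq c_i(X_j)$ for all
$i,j\in N$. We write $\nu(C)$ for the number of EFX allocations, so that
$f(n,m)=\min_C\nu(C)$.
\end{definition}

Whenever $n\leq m\leq2n$ we write
\[
  k=m-n
  \quad\text{and}\quad
  s=2n-m,
  \qquad\text{so that}\quad
  k+s=n
  \quad\text{and}\quad
  B(n,m)=s!\binom nk .
\]
If two chores are both strictly cheaper for agent $i$ than every other chore, we
call them the \emph{cheapest pair} of $i$ and denote this pair by $P_i$. A
matrix is \emph{generic} if its entries are positive and no row has two equal
entries. In a generic matrix with $m\geq2$, every agent has a cheapest pair. The
next lemma is a standard perturbation argument; compare \cite{CGM}.

\begin{lemma}[Generic costs]
\label{lem:generic}
Every nonnegative matrix sufficiently close to $C$ has at most $\nu(C)$ EFX
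allocations. Hence $f(n,m)$ is attained by a generic matrix.
\end{lemma}

\begin{proof}
Each allocation that is not EFX has a pair $i,j$ with $\tau_i(X_i)>c_i(X_j)$.
These finitely many strict inequalities persist in a neighborhood of $C$, and
that neighborhood contains generic matrices. \qed
\end{proof}

\begin{lemma}[Positive costs]
\label{lem:basic}
Let $m\geq n$, let all costs be positive, and let $X$ be EFX.
\begin{enumerate}
\item[(a)] No bundle is empty. If $m<2n$, some chore is alone.
\item[(b)] If $|X_i|\geq2$, then $c_{ig}\leq c_i(X_j)$ for all $g\in X_i$ and
  $j\in N$.
\item[(c)] If $|X_i|\geq2$ and $i$ has a cheapest pair, then no chore of $P_i$
  is alone.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|X_i|\geq2$, then $\tau_i(X_i)\geq\max_{g\in X_i}c_{ig}$, which gives (b).
If some bundle were empty, another would have at least two chores, contradicting
(b). This gives (a). If a chore of $P_i$ were alone, then $X_i$ would contain a
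chore outside $P_i$, again contradicting (b). \qed
\end{proof}

\begin{lemma}[Zero columns]
\label{lem:zero}
Let $C'$ arise from $C$ by appending $t\geq1$ zero columns. Then
$\nu(C')=\sum_X\varphi(X)^t$, where $X$ runs over the EFX allocations of $C$,
and $\varphi(X)$ is the number of agents $i$ that envy nobody, that is, that
satisfy $c_i(X_i)\leq c_i(X_j)$ for all $j$.
\end{lemma}

\begin{proof}
An allocation for $C'$ consists of an allocation $X$ for $C$ and a recipient for
each new chore. The new chores do not change the cost of any bundle. For an
agent that receives none of them, the EFX condition is the same as in $X$. For
any other agent it says that the agent envies nobody in $X$, which also implies
its EFX condition in $X$. \qed
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

In this section $n\leq m\leq2n$, except in the proof of
Theorem~\ref{thm:lower}.

\subsection{Arrangements}
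\label{subsec:arrangements}

It is convenient to forget who receives the one-chore bundles.

\begin{definition}[Arrangement]
\label{def:arrangement}
An \emph{arrangement} of $M'\subseteq M$ is a partition of $M'$ into $n$
nonempty unlabeled \emph{piles}, together with an \emph{owner} in $N$ for each
pile of at least two chores. Different piles must have different owners, and if
$i$ owns $Q$, then $\tau_i(Q)\leq c_i(Q')$ must hold for every pile $Q'$.
\end{definition}

For a set $A$ of $k$ agents, let $w(A)$ be the number of arrangements of $M$
whose owners all lie in $A$.

\begin{lemma}[Double counting]
\label{lem:double}
We have $\nu(C)\geq s!\sum_{|A|=k}w(A)$.
\end{lemma}

\begin{proof}
Consider an arrangement of $M$ with $\sigma$ one-chore piles. Handing these
piles to the $\sigma$ agents that are not owners gives $\sigma!$ EFX
allocations, and each of them determines the arrangement. The arrangement is
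counted by $w(A)$ exactly when none of the $s$ agents outside $A$ is an owner.
This happens for $\binom\sigma s$ sets $A$, and
$\sigma!\geq s!\binom\sigma s$. \qed
\end{proof}

\begin{lemma}[Insertion]
\label{lem:insertion}
Take an arrangement of $M'$, an agent $i$ that is not an owner, and a chore
$e\notin M'$ with $c_{ie}\leq c_{ig}$ for all $g\in M'$. Add $e$ to a pile $Q$
that is cheapest for $i$, and make $i$ the owner of this pile, in place of its
former owner if there was one. The result is an arrangement of $M'\cup\{e\}$.
\end{lemma}

\begin{proof}
We have $\tau_i(Q\cup\{e\})=c_i(Q)$, which is at most the cost to $i$ of any
pile. The other remaining owners keep their piles, and no pile becomes cheaper.
\qed
\end{proof}

Given an order $a_1,\ldots,a_k$ of the agents in $A$, the \emph{picking
procedure} has two rounds.
\begin{enumerate}
\item In the order $a_k,\ldots,a_1$, each agent reserves a chore that is
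  cheapest for it among those not yet reserved. The $n$ unreserved chores
  become one-chore piles.
\item In the order $a_1,\ldots,a_k$, each agent inserts its reserved chore as in
  Lemma~\ref{lem:insertion}.
\end{enumerate}

\begin{lemma}[First arrangement]
\label{lem:first}
Every set $A$ of $k$ agents has $w(A)\geq1$.
\end{lemma}

\begin{proof}
Run the picking procedure. When $a_r$ inserts its chore, the piles contain only
chores that were still available to $a_r$ in the first round. So
Lemma~\ref{lem:insertion} applies at every step, and all owners lie in $A$. \qed
\end{proof}

\subsection{A Second Arrangement}
\label{subsec:second}

\begin{lemma}[Second arrangement]
\label{lem:second}
Let $C$ be generic, let $k\geq1$, and let $A$ be a set of $k$ agents with
$w(A)=1$. Then $k<n$, and the pairs $P_i$ with $i\in A$ are pairwise disjoint.
\end{lemma}

\begin{proof}
The picking procedure gives the same arrangement for every order of $A$. We
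first describe this arrangement.

For $i\in A$, let $e_i$ be the cheapest chore of $i$ in $M$. In a run with
$a_k=i$, agent $i$ reserves $e_i$ and ends as the owner of the pile containing
it. So every $i\in A$ owns a pile $X_i$ with $e_i\in X_i$. As there are $k$
owners, $n$ piles and $n+k$ chores, each of these piles has two chores, say
$X_i=\{e_i,h_i\}$. Let $S$ be the set of the other $s$ chores, and let
$H=S\cup\{h_i:i\in A\}$.

The chores $e_i$ are distinct, so agent $i$ reserves $e_i$ in every run, and the
initial piles are always the chores of $H$. In a run with $a_1=i$, the chore
$e_i$ is added to the cheapest chore of $i$ in $H$. Piles are never split, so
that chore is $h_i$. Call a chore \emph{light} for $i$ if it is strictly cheaper
for $i$ than $h_i$. We have shown that
\begin{equation}
  \text{no chore of $H$ is light for any $i\in A$.}
  \label{eq:light}
\end{equation}
Let $t_i$ be the cheapest chore of $i$ outside $X_i$. Then $X_i\neq P_i$ exactly
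when $t_i$ is light for $i$. If the lemma fails, then $S=\varnothing$ or $t_i$
is light for $i$ for some $i\in A$. We assume this and construct another
arrangement.

\medskip\noindent\emph{The cycle.}
Define a digraph on $A\cup\{*\}$ with the following arcs, where $i$ and $j$ are
distinct agents of $A$:
\begin{itemize}
\item $i\to j$ if $X_j$ contains $t_i$ or a chore that is light for $i$;
\item $i\to *$ if $t_i\in S$;
\item $*\to i$ if $t_i$ is light for $i$.
\end{itemize}
Every agent has an outgoing arc. If $S=\varnothing$, no arc enters $*$;
otherwise, by our assumption, some arc leaves $*$. In either case there is a
directed cycle. Let $\Gamma$ be a shortest one, and let $i^+$ be the successor
of $i$ on $\Gamma$. By minimality, the only arc from $i$ to a vertex of $\Gamma$
is $i\to i^+$.

For each agent $i$ on $\Gamma$ we choose two chores. If $i^+$ is an agent, let
$g_i$ be the chore of $X_{i^+}$ that is cheaper for $i$; if $i^+=*$, let
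$g_i=t_i$. In both cases $g_i$ equals $t_i$ or is light for $i$. If the
predecessor of $i$ is an agent $j$, let $u_i$ be the chore of $X_i$ other than
$g_j$; if the predecessor is $*$, let $u_i=e_i$. The pairs $Q_i=\{u_i,g_i\}$ are
pairwise disjoint, and
\begin{equation}
  \tau_i(Q_i)=\max\{c_{iu_i},c_{ig_i}\}\leq\max\{c_{ih_i},c_{it_i}\}.
  \label{eq:newpair}
\end{equation}
Set aside the chores $e_j$ of the agents $j\in A$ that are not on $\Gamma$. Make
each $Q_i$ a pile with owner $i$, and make every remaining chore a one-chore
pile. If $\Gamma$ contains $r$ agents, we have divided $n+r$ chores into $r$
pairs and $n-r$ single chores, so there are $n$ piles. The single chores all lie
in $H$.

\medskip\noindent\emph{These piles form an arrangement.}
Fix an agent $i$ on $\Gamma$ and a pile $Q\neq Q_i$. Let $x$ be the only chore
of $Q$ if $|Q|=1$, and let $x=u_j$ if $Q=Q_j$. We claim that $x$ is not light
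for $i$. In the first case this follows from \eqref{eq:light}. In the second
case, a light $u_j\in X_j$ would give an arc $i\to j$, and hence $j=i^+$. Then
$X_j=\{u_j,g_i\}$, and $g_i$ is cheaper for $i$ than $u_j$. Both chores of $X_j$
would be light for $i$, which contradicts \eqref{eq:light} since $h_j\in X_j$.

Thus $c_{ix}\geq c_{ih_i}$. We also have $c_{ix}\geq c_{it_i}$. This is clear if
$x\notin X_i$. If $x\in X_i$, then $Q=\{h_i\}$ and the predecessor of $i$ is
$*$, so $t_i$ is light for $i$ and the inequality holds again. Now
\eqref{eq:newpair} gives $\tau_i(Q_i)\leq c_{ix}\leq c_i(Q)$, as required.

\medskip
Finally, let the agents $j\in A$ that are not on $\Gamma$ insert their chores
$e_j$ one after another. Lemma~\ref{lem:insertion} applies because $e_j$ is the
cheapest chore of $j$ in $M$. We obtain an arrangement of $M$ with all owners in
$A$. For an agent $i$ on $\Gamma$, one of its piles contains both $u_i\in X_i$
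and $g_i\notin X_i$. So it differs from the first arrangement, contradicting
$w(A)=1$. \qed
\end{proof}

\subsection{The Overlap Graph}
\label{subsec:overlap}

The \emph{overlap graph} $G$ of a generic matrix has vertex set $N$, and two
agents $i\neq j$ are adjacent if $P_i\cap P_j\neq\varnothing$.

\begin{proposition}
\label{prop:overlap}
Let $C$ be generic. If $m=2n$, then $\nu(C)\geq2$. If $n\leq m<2n$, then
$\nu(C)\geq(2-p)B(n,m)$, where $p$ is the fraction of the $k$-element subsets of
$N$ that are independent in $G$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:first} and~\ref{lem:second}, we always have $w(A)\geq1$, and
$w(A)\geq2$ if $k=n$ or if $A$ contains an edge of $G$. Apply
Lemma~\ref{lem:double}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:generic} we may take $C$ generic. If $m\leq n$, an allocation
that gives some agent two or more chores has an empty bundle and is not EFX. The
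other $n!/(n-m)!$ allocations are EFX.

If $m=n+1$, then by Lemma~\ref{lem:basic} an EFX allocation gives one agent $i$
the pair $P_i$ and every other agent one chore. All $n\cdot(n-1)!$ such
allocations are EFX.

If $n+2\leq m<2n$, the $n$ pairs $P_i$ cannot be pairwise disjoint. So $G$ has
an edge, and $p<1$ because $k\geq2$. Proposition~\ref{prop:overlap} gives
$\nu(C)>B(n,m)$. For $m=2n$ it gives $\nu(C)\geq2>B(n,2n)$. Since
$B(n,m)\geq n$ for $1\leq m<2n$, we have $f(n,m)\geq2$ in all cases. \qed
\end{proof}

\section{Close to \texorpdfstring{$2n$}{2n} Chores}
\label{sec:top}

Until the proof of Theorem~\ref{thm:top}, let $1\leq s\leq n-2$.

\subsection{The Instance \texorpdfstring{$C_{n,s}$}{C(n,s)}}
\label{subsec:instance}

There are $s+2$ \emph{steep} agents and $r=n-s-2$ \emph{flat} agents. The chores
are a set $Z=\{z_1,\ldots,z_{s+3}\}$, a chore $y$, and a separate pair $P_j$ for
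each flat agent $j$. Their number is $s+4+2r=2n-s$. Table~\ref{tab:instance}
gives the cost matrix $C_{n,s}$. Note that $P_j$ is the cheapest pair of $j$.
For a steep agent, $z_t$ costs more than $z_1,\ldots,z_{t-1}$ together, and
every chore outside $Z$ costs more than all of $Z$.

\begin{table}[ht]
  \centering
  \caption{The cost of one chore in the instance $C_{n,s}$, where $T=2^{s+3}$.}
  \label{tab:instance}
  \small
  \setlength{\tabcolsep}{8pt}
  \begin{tabular}{@{}lcccc@{}}
    \toprule
    Agent & In $P_j$ & $y$ & In $P_\ell$, $\ell\neq j$ & $z_t$ \\
    \midrule
    Flat agent $j$  & $4$ & $5$ & $6$ & $7$ \\
    Any steep agent & $T$ & $T$ & $T$ & $2^{t-1}$ \\
    \bottomrule
  \end{tabular}
\end{table}

\begin{lemma}[Bundle sizes]
\label{lem:sizes}
In an EFX allocation of $C_{n,s}$, every flat agent has one or two chores. At
most one steep agent has more than one chore, and the bundle of such an agent is
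contained in $Z$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a), no bundle is empty and some chore $x$ is alone. A
flat agent $j$ with three or more chores would have
$\tau_j(X_j)\geq8>c_{jx}$. This proves the first statement.

Next we show that some bundle is contained in $Z$. Suppose not. Then
$x\notin Z$, and every bundle that meets $Z$ also contains a chore outside $Z$.
By Lemma~\ref{lem:basic}(b), no flat agent $j$ holds such a bundle, since
$c_{jx}\leq6$. So the $s+3$ chores of $Z$ go to the $s+2$ steep agents. Some
steep agent $i$ then has at least two chores in $Z$ and at least one outside
$Z$. This gives $\tau_i(X_i)>T=c_{ix}$, a contradiction.

A bundle contained in $Z$ costs less than $T$ to the steep agents. By
Lemma~\ref{lem:basic}(b), a steep agent with two or more chores therefore has
only chores of $Z$. Suppose that there are two such agents, and let $z_t$ be the
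chore of largest index in their two bundles. To the agent that holds it, $z_t$
costs more than the whole other bundle, contradicting Lemma~\ref{lem:basic}(b).
\qed
\end{proof}

\subsection{Counting the Allocations}
\label{subsec:count}

\begin{proposition}
\label{prop:classification}
The EFX allocations of $C_{n,s}$ are exactly the following. Choose a steep agent
$i$ and a set $D$ of $d$ flat agents, where $0\leq d\leq s$. Give
$\{z_1,\ldots,z_{d+3}\}$ to $i$, give $P_j$ to each flat agent $j\notin D$, and
give one of the remaining $s+1+d$ chores to each of the remaining $s+1+d$
agents. Hence
\begin{equation}
  \nu(C_{n,s})=(s+2)\sum_{d=0}^{s}\binom{n-s-2}{d}(s+1+d)!\,.
  \label{eq:count}
\end{equation}
\end{proposition}

\begin{proof}
In each listed allocation, agent $i$ finds its bundle cheaper than any chore
outside it, each flat agent $j\notin D$ has its cheapest pair, and all other
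agents have one chore. So these allocations are EFX, and they are distinct.

Conversely, let $X$ be EFX. By Lemma~\ref{lem:sizes} there is a steep agent $i$
such that the other $s+1$ steep agents have one chore each. Let $D$ be the set
of flat agents with one chore, and let $d=|D|$. The other flat agents have two
chores, so
\[
  |X_i|=(s+4+2r)-(s+1)-d-2(r-d)=d+3.
\]
Lemma~\ref{lem:sizes} now gives $X_i\subseteq Z$, and hence $d\leq s$. Exactly
$s+1+d$ chores are alone. By Lemma~\ref{lem:basic}(c), none of them lies in a
pair $P_j$ with $j\notin D$. They therefore all lie in the set
\[
  \{y\}\cup(Z\setminus X_i)\cup\bigcup_{j\in D}P_j ,
\]
which has $1+(s-d)+2d=s+1+d$ elements. So every chore of this set is alone.

In particular $y$ is alone. By Lemma~\ref{lem:basic}(b), a flat agent
$j\notin D$ has only chores of cost at most $5$, and so $X_j=P_j$. By the same
lemma, every chore of $X_i$ is at most as costly for $i$ as every chore of
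$Z\setminus X_i$. Thus $X_i=\{z_1,\ldots,z_{d+3}\}$, and $X$ is one of the
listed allocations. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:top}]
For $s\geq n-1$ the first inequality follows from the equality in
Theorem~\ref{thm:lower}. Let $1\leq s\leq n-2$. Vandermonde's identity gives
\[
  \sum_{d=0}^s\binom{n-s-2}{d}
  \leq\sum_{d=0}^s\binom{n-s}{d}\binom{s}{s-d}=\binom ns .
\]
By \eqref{eq:count}, and since $(s+2)(2s+1)\leq9^s$,
\[
  \frac{f(n,2n-s)}{B(n,2n-s)}
  \leq(s+2)(2s+1)\frac{(2s)!}{s!}
  \leq9^s(2s)^s=(18s)^s .
\]
The product $B(n,2n-s)$ consists of the $s$ largest factors of $n!$, so
$(n/e)^s\leq(n!)^{s/n}\leq B(n,2n-s)\leq n^s$. Together with
Theorem~\ref{thm:lower} and $s\leq n$, this gives both asymptotic statements.

For $m=2n$, append one zero column to $C_{n,1}$ and apply Lemma~\ref{lem:zero}.
In the allocations of Proposition~\ref{prop:classification}, agent $i$ envies
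nobody, the other steep agents envy $i$, and the flat agents outside $D$ envy
the holder of $y$. An agent $j\in D$ envies nobody exactly when its chore lies
in $P_j$. There are $6$ allocations with $d=0$ and $18(n-3)$ with $d=1$, and in
two thirds of the latter the agent in $D$ has a chore of its own pair. The new
matrix thus has $6+18(n-3)+12(n-3)=30n-84$ EFX allocations. \qed
\end{proof}

\section{Fewer Chores}
\label{sec:bottom}

\subsection{Random Rankings}
\label{subsec:random}

We first bound the fraction $p$ in Proposition~\ref{prop:overlap}.

\begin{lemma}[Independent sets]
\label{lem:independent}
Let $C$ be generic, let $2\leq k<n$, and put $\rho=\frac{k(k-1)}{n(n-1)}$. Then
$p\leq\exp(-\rho\lceil s/4\rceil)$.
\end{lemma}

\begin{proof}
Take a maximal matching of $G$, with $\mu$ edges. The unmatched agents have
pairwise disjoint cheapest pairs, so $2(n-2\mu)\leq2n-s$ and
$\mu\geq\lceil s/4\rceil$.

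Let $A$ be a uniformly random $k$-element subset of $N$, and let $E_t$ be the
event that $A$ contains none of the first $t$ matching edges. Let $F$ be the
next edge, so that $\Pr[F\subseteq A]=\rho$. The event $E_t$ depends only on
$A\setminus F$ and is preserved when agents are removed from this set. The size
of $A\setminus F$ is at least $k-2$, with equality exactly when $F\subseteq A$,
and given its size, $A\setminus F$ is a uniformly random subset of
$N\setminus F$. Hence $\Pr[E_t\mid F\subseteq A]\geq\Pr[E_t]$, and so
$\Pr[E_{t+1}]\leq(1-\rho)\Pr[E_t]$. Therefore
$p\leq\Pr[E_\mu]\leq(1-\rho)^\mu\leq e^{-\rho\mu}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bottom}]
Let $k<n$. Choose the rows of $C$ independently, each a uniformly random
permutation of $m+1,\ldots,2m$. Any two chores together then cost more than any
single chore. In an EFX allocation no bundle is empty and some chore is alone,
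so no agent has three or more chores. Hence $k$ agents have two chores and $s$
agents have one.

There are $\binom nk m!/2^k$ allocations with these bundle sizes. Such an
allocation is EFX exactly when each agent with two chores finds both of them
cheaper than all $s$ chores that are alone. These $k$ events are independent,
and each has probability $1/\binom{s+2}{2}$. Since $m=s+2k$,
\[
  \frac{\mathbb E[\nu(C)]}{B(n,m)}
  =\frac{m!}{s!\,(s+1)^k(s+2)^k}
  =\prod_{t=0}^{k-1}\Bigl(1+\frac{2t}{s+1}\Bigr)\Bigl(1+\frac{2t}{s+2}\Bigr)
  \leq\exp\Bigl(\frac{2k(k-1)}{s}\Bigr).
\]
Some matrix has at most the expected number of EFX allocations, which proves the
inequality. With Theorem~\ref{thm:lower} it gives $f(n,n+k)/B(n,n+k)\to1$ when
$k=o(\sqrt n)$.

Conversely, suppose that $k\geq\varepsilon\sqrt n$ for some $\varepsilon>0$ and
infinitely many $n$, and take such an $n$ large enough that $k\geq2$. If
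$k\leq n/2$, then $\rho\lceil s/4\rceil\geq k(k-1)/(8n)\geq\varepsilon^2/16$. If
$n/2<k<n$, then $\rho\lceil s/4\rceil\geq\rho\geq1/8$. In both cases
Lemmas~\ref{lem:generic} and~\ref{lem:independent} and
Proposition~\ref{prop:overlap} bound the ratio away from $1$. If $k=n$, the
ratio is at least $2$. \qed
\end{proof}

\subsection{The Case \texorpdfstring{$m=n+2$}{m=n+2}}
\label{subsec:exact}

Let $n\geq3$ and $m=n+2$. Choose $\lfloor n/2\rfloor+1$ disjoint pairs of
chores. Assign $\lceil n/2\rceil-1$ of them to two agents each and the others to
one agent each, so that every agent $i$ is assigned exactly one pair $P_i$. Two
agents with the same pair are \emph{partners}. Next choose a chore
$t_i\notin P_i$ for each agent, so that
\begin{equation}
  \begin{gathered}
    t_i\neq t_j\text{ whenever $i$ and $j$ are partners, and}\\
    \text{no agents $i,j$ have both $t_i\in P_j$ and $t_j\in P_i$.}
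  \end{gathered}
  \label{eq:thirds}
\end{equation}
For $n\geq4$ there are at least three pairs. We order them cyclically and take
$t_i$ from the pair after $P_i$, with partners taking different chores. For
$n=3$, the two partners take the two chores of the third agent's pair, and the
third agent takes the chore that lies in no pair.

Define the matrix $C_n$ as follows. For agent $i$, each chore of $P_i$ costs $3$
if $i$ has a partner, and $4$ otherwise. The chore $t_i$ costs $7$. If $i$ has a
partner $j$, then $t_j$ costs $9$. All other chores cost $8$. Thus $P_i$ is the
cheapest pair of $i$.

\begin{proposition}
\label{prop:exact}
We have $\nu(C_n)=(n-2)!\,\bigl(\binom n2+\lceil n/2\rceil-1\bigr)$.
\end{proposition}

\begin{proof}
Let $X$ be EFX. No bundle is empty, and some chore is alone. That chore costs at
most $9$ to every agent, whereas $\tau_i(Q)\geq10$ whenever $|Q|\geq3$. So two
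agents $i$ and $j$ have two chores each, and the other $n-2$ chores are alone.
By Lemma~\ref{lem:basic}(c), $P_i\cup P_j\subseteq X_i\cup X_j$.

Suppose that $i$ and $j$ are not partners. Then $X_i\cup X_j=P_i\cup P_j$. By
\eqref{eq:thirds} we may assume $t_i\notin P_j$, so $t_i$ is alone.
Lemma~\ref{lem:basic}(b) gives $X_i=P_i$, and hence $X_j=P_j$. This choice of
$X_i$ and $X_j$ does satisfy the EFX conditions.

Suppose that $i$ and $j$ are partners. If $X_i=P_i$, then $c_j(X_i)=6$ while the
chores of $X_j$ cost $j$ at least $7$ each, which is impossible. The same holds
with $i$ and $j$ exchanged, so each of them has exactly one chore of $P_i$. If
the second chore of $i$ is not $t_i$, it costs $i$ at least $8$. Then $t_i$ is
not alone, so $t_i\in X_j$. But $t_i$ costs $j$ more than any other chore,
contradicting Lemma~\ref{lem:basic}(b). Hence $t_i\in X_i$, and likewise
$t_j\in X_j$. The pair $P_i$ can be divided in two ways. Both satisfy the EFX
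conditions, since $\tau_i(X_i)=\tau_j(X_j)=7$ and every bundle costs these
agents at least $8$.

So each set $\{i,j\}$ allows two choices of $(X_i,X_j)$ if the agents are
partners, and one otherwise. Each choice extends to $(n-2)!$ allocations. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
Since $\binom n2+\lceil n/2\rceil=\lceil n^2/2\rceil$,
Proposition~\ref{prop:exact} gives the upper bound. For the lower bound, let $C$
be generic. Agents in different components of the overlap graph $G$ have
disjoint cheapest pairs. So $G$ has at most $\lfloor n/2\rfloor+1$ components,
and hence at least $\lceil n/2\rceil-1$ edges. For $k=2$,
Proposition~\ref{prop:overlap} reads
$\nu(C)\geq(n-2)!\,\bigl(\binom n2+|E(G)|\bigr)$, and the theorem follows from
Lemma~\ref{lem:generic}. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Exactly $2n$ chores.}
We have not determined the order of $f(n,2n)$. The pattern $\Theta(n^s)$
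suggests that it is bounded, but our construction does not extend to $s=0$. The
proof of Lemma~\ref{lem:sizes} starts from a chore that is alone, and with $2n$
chores there need not be one. A zero column restores the argument at the price
of a linear number of allocations. We do not know whether
$f(n,2n)\to\infty$.

\paragraph{The middle of the range.}
By Theorems~\ref{thm:lower}--\ref{thm:bottom},
$\log f(n,2n-s)=(1+o(1))\,s\log n$ when $1\leq s\leq n^{o(1)}$, and also when
$\varepsilon n\leq s\leq n$ for a fixed $\varepsilon>0$. For
$s=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, we only know that the coefficient
of $s\log n$ lies between $1-o(1)$ and $1+\gamma+o(1)$. The difference comes
from the one-chore bundles. The lower bound permutes $s$ of them, while
$C_{n,s}$ has EFX allocations with $2s+1$. It would be interesting to know
whether the larger number can be avoided without creating many other EFX
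allocations.

\appendix

\section{Three Agents and Four EFX Allocations}
\label{app:three}

The theorems above do not depend on this appendix. It returns to the setting of
\cite{Zhang} and shows that $6$ is not the least possible count there.

\begin{proposition}
\label{prop:four}
For every $m\geq5$, some instance with three agents, $m$ chores and nonnegative
additive costs has exactly four EFX allocations.
\end{proposition}

\begin{proof}
With agents $0,1,2$ and chores $0,\ldots,4$, the matrix of
Section~\ref{subsec:exact} is
\[
  C_3=\begin{pmatrix}
    3&3&7&9&8\\
    3&3&9&7&8\\
    8&8&4&4&7
  \end{pmatrix}.
\]
Table~\ref{tab:four} lists its four EFX allocations, as found in the proof of
Proposition~\ref{prop:exact}. In each of them exactly one agent envies nobody.
By Lemma~\ref{lem:zero}, appending zero columns leaves the count at four. \qed
\end{proof}

\begin{table}[ht]
  \centering
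  \caption{The EFX allocations of $C_3$.}
  \label{tab:four}
  \small
  \setlength{\tabcolsep}{8pt}
  \begin{tabular}{@{}cccc@{}}
    \toprule
    $X_0$ & $X_1$ & $X_2$ & Agent that envies nobody \\
    \midrule
    $\{0,1\}$ & $\{4\}$   & $\{2,3\}$ & $0$ \\
    $\{4\}$   & $\{0,1\}$ & $\{2,3\}$ & $1$ \\
    $\{0,2\}$ & $\{1,3\}$ & $\{4\}$   & $2$ \\
    $\{1,2\}$ & $\{0,3\}$ & $\{4\}$   & $2$ \\
    \bottomrule
  \end{tabular}
\end{table}

With Zhang's existence theorems, this gives $1\leq f(3,m)\leq4$ for $m=7,8$.
After scaling its rows and sorting its columns, the seven-chore instance also
shows that the unsatisfiable formula $\Phi_7$ of \cite{Zhang} becomes
satisfiable when four suitable clauses are deleted from its $2187$ allocation
clauses.

\end{document}
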